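# THE PRICE OF FORGETTING IN LINEAR ECHO STATE NETWORKS WITH THE RESTRICTED ISOMETRY PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An orthogonal linear network with far fewer than $N$ nodes can hold a sparse input sequence of length $N$, but it never discards an input. We determine how much of this compression survives when the network must also forget. We consider linear networks with scalar input and bounded impulse response that satisfy the Restricted Isometry Property (RIP) of order $K$, in the canonical basis, on the last $N$ inputs. Inputs of magnitude at most one that are older than $N+\Delta$ must together move the state by at most $\eta$. Suppose that $\Delta\le N/8$, $\eta\le1/2$ and $N\eta^3\le\Delta^2$, and put $n=\lceil\Delta/\log(N/\eta)\rceil$. We prove that the optimal number of nodes is $N/n$ times the size of the smallest orthogonal network with the RIP on $n$ inputs, up to constant factors in the size and in the RIP conditioning. At fixed conditioning and for $2\le K\le n$, the optimum is therefore of order at least $(N/n)K\log(en/K)$ and at most $\log(2K)$ times that. For $K\ge n$ it is of order $N$. A contractive non-normal network attains the upper bound.

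**Index Terms:** Compressed Sensing, Echo State Property, Sequence Memory, Lower Bounds

## 1. INTRODUCTION

A recurrent network that processes a stream has to keep recent inputs in its state and get rid of old ones. The first ability is measured by Short Term Memory (STM) capacity. The second is expressed by the Echo State Property, which gives Echo State Networks (ESNs) their name [2].

For independent inputs, the STM capacity is at most the number of nodes $M$ [3, 4]. Sparse inputs can do better [5]. Yap, Charles and Rozell [1] proved that a random orthogonal network satisfies the RIP on $K$-sparse sequences of length $N$ once $M$ is of order $K\log^4N$, so that $N$ can be far larger than $M$. They compared the RIP with the Echo State Property, and listed non-orthogonal networks and inputs of infinite length as directions for further work. These matters are connected, because an orthogonal network responds to an input with the same strength forever. The subsequent treatment of infinite inputs in [6] damps the network and recovers an exponentially weighted version of the input.

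This paper shows how far the result of [1] extends to networks that both store and forget. Let $m(n,K,\delta)$ be the size of the smallest orthogonal network with the RIP of order $K$ and conditioning $\delta$ on $n$ inputs. Let $M^*$ be the size of the smallest linear network with bounded impulse response that has this RIP on the last $N$ inputs and forgets, to accuracy $\eta$, everything older than $N+\Delta$ (Definition 2.1). For $\delta\le1/4$, $\eta\le1/2$, $\Delta\le N/8$ and $N\eta^3\le\Delta^2$, we prove

$$c_\delta\,\frac Nn\,m(n,K,2\delta)\ \le\ M^*\ \le\ C_\delta\,\frac Nn\,m(n,K,\delta/2),\qquad n=\Big\lceil\frac{\Delta}{\log(N/\eta)}\Big\rceil .$$

In this range, the number of time steps stored per node is set by the forgetting time $n$, however long the memory is. The lower bound places no restriction on the structure of the connectivity matrix. The condition $N\eta^3\le\Delta^2$ is used only for the lower bound, and it holds whenever $\eta\le N^{-1/3}$ or $\Delta\ge\sqrt N$.

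## 2. ECHO STATE NETWORKS AND FORGETTING

A linear ESN with connectivity $W\in\mathbb R^{M\times M}$ and feed-forward vector $z\in\mathbb R^M$ follows the rule $x[\tau]=Wx[\tau-1]+zs[\tau]$. Write $s_t$ for the input received $t$ steps ago. The present state is then

$$x=\sum_{t\ge0}a_ts_t,\qquad a_t=W^tz .$$

Throughout, $N,\Delta,K$ are positive integers, and

$$0<\delta\le\tfrac14,\qquad 0<\eta\le\tfrac12,\qquad \Delta\le N/8,$$

$$T=N+\Delta,\qquad L=\log(N/\eta),\qquad n=\lceil\Delta/L\rceil .$$

In particular, $L>2$ and $N\le e^L$. Norms of vectors are Euclidean. The constants $c,C$ are absolute, and $c_\delta,C_\delta$ depend only on $\delta$.

**Definition 2.1.** The pair $(W,z)$ is a *forgetting network* if it has three properties.

- **(F1)** The matrix $[a_0\,|\cdots|\,a_{N-1}]$ satisfies RIP-$(K,\delta)$. That is, for every real $K$-sparse $s$,
$$(1-\delta)\|s\|^2\le\Big\|\sum_{t<N}a_ts_t\Big\|^2\le(1+\delta)\|s\|^2 .$$
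- **(F2)** $\|a_t\|\le2$ for all $t$.
- **(F3)** $\|\sum_{t\ge T}a_ts_t\|\le\eta$ for every finitely supported real $s$ with $|s_t|\le1$.

Property (F3) is a quantitative Echo State Property, and it does not assume that the old inputs are sparse. Property (F2) only excludes an overshoot during the $\Delta$ steps of transition. A delay line with $N$ nodes has all three properties, so $M^*\le N$.

No normal matrix $W$, of any size, gives a forgetting network. Indeed, the spectral theorem and the Cauchy–Schwarz inequality give $\|a_{N-1}\|^2\le\|a_0\|\,\|a_{2N-2}\|$. By (F1), this implies $\|a_{2N-2}\|\ge(1-\delta)/\sqrt{1+\delta}>1/2$, which contradicts (F3). This excludes the orthogonal networks of [1, 7] and the damped ones of [6].

Non-normal networks are known to have advantages for memory under noise [8], and to approximate sliding windows of slowly varying inputs [9]. The closest lower bound that we know is the uncertainty principle of François, Orvieto and Bach [10]. They show that a scalar filter with $M$ states approximates a delay of $N$ steps with squared error at least $1-M/(N+1)$, and they construct a filter with time resolution of order $N/M$. Our bound concerns the whole state vector. It identifies the additional cost $\log(N/\eta)$ of accurate forgetting, and it shows that these costs multiply the cost of storing sparse inputs. The damped, equally spaced eigenvalues in our construction follow [10], and a damped Dirichlet kernel is used as an impulse response in [11].

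## 3. THE RIP FOR ORTHOGONAL NETWORKS

Let $m(n,K,\delta)$ be the least size of an orthogonal $W_0$ for which some $z_0$ makes $[z_0\,|\cdots|\,W_0^{n-1}z_0]$ satisfy RIP-$(K,\delta)$. By orthogonality, the same RIP then holds on any $n$ consecutive lags. A cyclic shift shows that $m(n,K,\delta)\le n$.

As in [1], we describe such networks by their frequencies. Put $\hat s(\theta)=\sum_ts_te^{it\theta}$. Suppose that a positive measure $\nu$ on the circle has $J$ atoms and no other mass, and that

$$(1-\delta)\|s\|^2\le\int|\hat s|^2\,d\nu\le(1+\delta)\|s\|^2\tag{1}$$

for all real $K$-sparse $s$ supported in $[0,n)$. Then

$$m(n,K,\delta)\le2J.\tag{2}$$

To see this, average $\nu$ with its reflection, which does not change the integral in (1). Take as state space the functions in $L^2(\nu)$ with $f(-\theta)=\overline{f(\theta)}$, a real space of dimension at most $2J$. Let $W_0$ be multiplication by $e^{i\theta}$, and let $z_0=1$.

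We quote two known results. They are used only to interpret Theorems 4.1 and 5.1, whose proofs do not depend on them.

**Theorem 3.1.** *Let $K\ge2$, $0<\delta\le1/2$ and $k=\min(K,n)$. Then*

$$c\,k\log(en/k)\le m(n,K,\delta)\le C_\delta\,k\log(en/k)\log(2k).$$

The lower bound holds for every matrix with the RIP [12, Ch. 10]. The upper bound follows from (2) and the theorem of Burstein, Iosevich and Krause [13, Thm. 1.6] that this many rows of the discrete Fourier matrix suffice. The earlier bound of Haviv and Regev [14] has one more logarithmic factor.

**Theorem 3.2** ([12, Ch. 6])**.** *Let $A$ satisfy RIP-$(2K,1/4)$, let $s$ be $K$-sparse, and let $\|x-As\|\le\sigma$. Then every minimizer $s'$ of $\|s'\|_1$ subject to $\|x-As'\|\le\sigma$ obeys $\|s'-s\|\le C\sigma$.*

## 4. A LOWER BOUND FOR NETWORKS THAT FORGET

In this section we take any forgetting network with $M$ nodes and extract from it an orthogonal network with about $Mn/N$ nodes. The five steps below prove Theorem 4.1, which is stated at their end. The facts about Blaschke products and harmonic majorants are classical [15].

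We assume that $N\eta^3\le\Delta^2$, or equivalently

$$\eta/\sqrt\Delta\le e^{-L/4}.\tag{3}$$

Integrals over the circle use arc length normalized to one, and $|E|$ denotes the corresponding measure of a set $E$.

**Step 1: an inequality for the reversed response.** By (F3), every coordinate of $(a_t)$ is absolutely summable. Restrict $W$ to the span of the vectors $a_t$, which can only reduce $M$. On this space $W^t\to0$, so the eigenvalues $\lambda_1,\dots,\lambda_M$, counted with multiplicity, lie in the open unit disc. Define

$$B(\zeta)=\prod_{j=1}^M\frac{\zeta-\lambda_j}{1-\bar\lambda_j\zeta},\qquad G(\zeta)=\sum_{u=0}^{T-1}a_{T-1-u}\,\zeta^u .$$

Telescoping gives $(\zeta I-W)G(\zeta)=\zeta^Ta_0-a_T$. Therefore

$$B(\zeta)G(\zeta)=\zeta^T\Phi_0(\zeta)-\Phi_T(\zeta),\qquad \Phi_k(\zeta)=B(\zeta)(\zeta I-W)^{-1}a_k .$$

The numerator of $B$ is $\det(\zeta I-W)$, so each $\Phi_k$ is analytic on the closed unit disc. On the unit circle $|B|=1$, and

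$$\|\Phi_k(\zeta)\|=\Big\|\sum_{t\ge0}a_{k+t}\zeta^{-t}\Big\|.$$

Applying (F3) to real and imaginary parts gives $\|\Phi_T\|\le2\eta$ there. Then (F2) gives $\|\Phi_0\|\le2T+2\eta\le3N$. By the maximum principle, both bounds hold throughout the disc.

Set $r_0=e^{-L/T}$, so that $r_0^T=\eta/N$. We obtain

$$|B(\zeta)|\,\|G(\zeta)\|\le5\eta\qquad\text{for }|\zeta|=r_0.\tag{4}$$

**Step 2: few frequencies are active.** Let $h\ge0$ be the Poisson integral, in the disc $|\zeta|<r_0$, of the boundary values $\log(1/|B|)$. Since $\log\|G\|$ is subharmonic, (4) gives

$$\|G(\zeta)\|\le5\eta\,e^{h(\zeta)}\qquad\text{for }|\zeta|<r_0.\tag{5}$$

Jensen's formula gives

$$h(0)=\sum_j\log\frac1{\max(r_0,|\lambda_j|)}\le\frac{ML}T.\tag{6}$$

Put $\beta=e^{-1/(36n)}$ and $r_1=\beta r_0$. Define the active set

$$E=\{\theta:\ h(r_1e^{i\theta})\ge L/32\}.$$

Let $E'$ and $E''$ consist of the points of the circle within distance $205/n$ and $206/n$ of $E$, respectively.

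Since $1-\beta\ge1/(72n)$, for $|\alpha|\le206/n$ we have

$$|1-\beta e^{i(\varphi+\alpha)}|\le|1-\beta e^{i\varphi}|+|\alpha|\le C\,|1-\beta e^{i\varphi}| .$$

A rotation by $\alpha$ therefore changes the Poisson kernel by at most a constant factor. It follows that $h(r_1e^{i\theta})\ge cL$ on $E''$. The mean of $h$ on the circle of radius $r_1$ is $h(0)$, so Markov's inequality and (6) give

$$|E''|\le CM/N.\tag{7}$$

**Step 3: a window at the end of the memory.** Put $\ell=\lceil2L\rceil$ and $b=\lceil\Delta/(8\ell)\rceil$. Then $b\ge n/24$. Let $g$ be the $\ell$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$, shifted by $\Delta$.

The sequence $g$ is a probability vector supported in $[\Delta,9\Delta/8]$, with at most $\min(\ell b,N)$ nonzero entries. Its transform satisfies

$$|\hat g(\theta)|=\Big|\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big|^\ell\le\Big(\frac{\pi}{b|\theta|}\Big)^\ell\qquad\text{for }0<|\theta|\le\pi .$$

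Using $24e\pi<205$ for the first bound below, and $\ell\ge2$ with Parseval's identity for the second, we get

$$|\hat g(\theta)|\le e^{-2L}\ \text{ for }\frac{205}n\le|\theta|\le\pi,\qquad \int|\hat g|\le\frac1b,\qquad \|g\|\ge\frac1{\sqrt{\min(\ell b,N)}} .\tag{8}$$

Set $w_u=g_ur_1^u$. Since $\Delta/T\le1/9$ and $\Delta/n\le L$,

$$\|w\|\ge r_1^{9\Delta/8}\|g\|\ge e^{-5L/32}\|g\|.\tag{9}$$

The windowed response has transform

$$Y(\theta)=\sum_uw_u\,a_{T-1-u}\,e^{iu\theta}=\int G(r_1e^{i\varphi})\,\hat g(\theta-\varphi)\,d\varphi .$$

Let $\theta\notin E'$. For $\varphi\notin E$, use (5). For $\varphi\in E$, use $\|G\|\le2T\le3N$ and the first bound in (8). This gives

$$\|Y(\theta)\|\le5\eta\,e^{L/32}/b+3Ne^{-2L}.$$

Divide by $\|w\|$, using (8) and (9). Since $\sqrt{\ell/b}\le\ell\sqrt{8/\Delta}$ and $N\le e^L$, (3) yields

$$\frac{\|Y(\theta)\|}{\|w\|}\le5\eta\,e^{3L/16}\sqrt{\ell/b}+3N^{3/2}e^{-2L+5L/32}\le18\,\ell\,e^{-L/16}.$$

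The right side tends to zero as $L\to\infty$, and $L\ge\log N$. Hence there is a number $N_0$, depending only on $\delta$, such that

$$\|Y(\theta)\|^2\le(\delta/4)\|w\|^2\qquad\text{for }\theta\notin E'\text{ and }N\ge N_0.\tag{10}$$

We assume $N\ge N_0$ in the next two steps.

**Step 4: the spectrum inherits the RIP.** Let $\nu$ be the measure with density $\|Y\|^2/\|w\|^2$. For a real $K$-sparse sequence $s$, Parseval's identity gives

$$\int|\hat s|^2d\nu=\frac1{\|w\|^2}\sum_{j\in\mathbb Z}\Big\|\sum_vs_v\,w_{j-v}\,a_{T-1-j+v}\Big\|^2 .$$

Because of the support of $w$, each inner sum involves at most $K$ lags, all in $[N-1-\Delta/8,\,N-1]$. By (F1), its squared norm lies between $1-\delta$ and $1+\delta$ times $\sum_vs_v^2w_{j-v}^2$. Summing over $j$ shows that $\nu$ satisfies (1).

By (10) and Parseval's identity, the complement of $E'$ contributes at most $(\delta/4)\|s\|^2$ to the integral. The restriction $\nu'$ of $\nu$ to $E'$ therefore satisfies

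$$(1-5\delta/4)\|s\|^2\le\int|\hat s|^2d\nu'\le(1+\delta)\|s\|^2.\tag{11}$$

**Step 5: rounding the frequencies.** Put $Q=\lceil40n/\delta\rceil$, and let $\kappa(\theta)$ be the multiple of $2\pi/Q$ nearest to $\theta$. Let $s$ be real, $K$-sparse and supported in $[0,n)$. Write $s^{(j)}_t=t^js_t$. Taylor's formula gives

$$\hat s(\kappa(\theta))-\hat s(\theta)=\sum_{j\ge1}\frac{(i(\kappa(\theta)-\theta))^j}{j!}\,\widehat{s^{(j)}}(\theta).$$

Each $s^{(j)}$ is $K$-sparse and has norm at most $n^j\|s\|$. By (11),

$$\|\hat s\circ\kappa-\hat s\|_{L^2(\nu')}\le\sqrt{1+\delta}\,\big(e^{\pi n/Q}-1\big)\|s\|\le(\delta/8)\|s\| .$$

Combining this with (11), the image of $\nu'$ under $\kappa$ satisfies (1) with $2\delta$ in place of $\delta$.

Each atom of this image comes from an arc of length $2\pi/Q\le1/n$ that meets $E'$. Such an arc lies in $E''$, so there are at most $Q|E''|$ atoms. Now (2) and (7) give

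$$m(n,K,2\delta)\le2Q|E''|\le\frac{CnM}{\delta N}.$$

If instead $N<N_0$, then $M\ge1$ and $m(n,K,2\delta)\le n$ give $m(n,K,2\delta)\le N_0\,nM/N$. This completes the proof of the following theorem.

**Theorem 4.1.** *Let $\delta\le1/4$, $\eta\le1/2$, $\Delta\le N/8$ and $N\eta^3\le\Delta^2$. Every forgetting network has*

$$M\ \ge\ c_\delta\,\frac Nn\,m(n,K,2\delta),\qquad n=\Big\lceil\frac\Delta{\log(N/\eta)}\Big\rceil .$$

*In particular, if $K\ge2$ and $k=\min(K,n)$, then $M\ge c_\delta\,(N/n)\,k\log(en/k)$.*

We note three consequences, all under the hypotheses of the theorem.

First, fast forgetting removes the benefit of sparsity. If $\Delta\le K\log(N/\eta)$, then $n\le K$, so $m(n,K,2\delta)=n$ and $M\ge c_\delta N$. The delay line is then optimal up to a constant. A capacity with $N/M\to\infty$ requires $\Delta/(K\log(N/\eta))\to\infty$.

Second, even mild forgetting has a cost. Take $\Delta=\lfloor N/8\rfloor$, $\eta=1/2$ and $2\le K\le\sqrt N$, with $N$ large. Then every forgetting network has

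$$M\ge c_\delta K\log^2N .$$

For fixed $K$, Theorem 5.1 below shows that $\log^2N$ is the exact order. Without forgetting, the exact order is $\log N$ by Theorem 3.1.

Third, the theorem is a reduction to orthogonal networks. Any improved lower bound on $m(n,K,2\delta)$ immediately gives an improved lower bound for all forgetting networks.

## 5. A NETWORK THAT ATTAINS THE BOUND

We now start from an orthogonal network $(W_0,z_0)$ with $m=m(n,K,\delta/2)$ nodes and build a forgetting network from it. The three steps below prove Theorem 5.1.

Call a sequence *locally $K$-sparse* if any $n$ consecutive lags contain at most $K$ of its nonzero entries. Every $K$-sparse sequence has this property.

If $n=1$, or if $N$ is below a constant depending on $\delta$, the delay line already has at most $C_\delta(N/n)m$ nodes. So we assume that $n\ge2$ and that $N$ is large in terms of $\delta$. Note that $n\ge2$ implies $L/\Delta\le2/n$.

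For odd $d$, we use the Dirichlet kernel of period $4N$,

$$D_d(v)=\frac1d\sum_{|j|\le(d-1)/2}e^{2\pi ijv/(4N)}=\frac{\sin(\pi dv/4N)}{d\sin(\pi v/4N)} .$$

It is bounded by one in absolute value, and it satisfies

$$|D_d(v)|\le\frac{2N}{d|v|}\ \text{ for }0<|v|\le2N,\qquad D_d(v)\ge\frac2\pi\ \text{ for }|v|\le\frac{2N}d.\tag{12}$$

**Step 1: extending the memory.** Let $d_1$ be the least odd integer with $d_1\ge200N/(\delta n)$. Put $\omega=2N/d_1$, so that $\omega\le\delta n/100$.

Represent $\mathbb Z_{4N}$ by $(-2N,2N]$, and divide it into the intervals

$$I_0=\{|v|<n/2\},\qquad I_{\pm j}=\{(j-\tfrac12)n\le\pm v<(j+\tfrac12)n\}\quad(j\ge1).$$

Each contains at most $n$ integers. By (12), the restriction of $D_{d_1}^2$ to $I_0$ has norm at least $(2/\pi)^2\sqrt\omega$. The norms of its other restrictions sum to at most

$$2\sqrt n\,(\omega/n)^2\sum_{j\ge1}(j-\tfrac12)^{-2}=\pi^2\sqrt n\,(\omega/n)^2 .$$

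Let $p$ be the positive multiple of $D_{d_1}^2$ whose restrictions $p_j$ to the intervals $I_j$ have $\|p_0\|=1$. Then

$$\sum_{j\ne0}\|p_j\|\le25(\omega/n)^{3/2}\le\delta/80.\tag{13}$$

Define

$$y_t=W_0^tz_0\otimes\big(p(t+\sigma)\big)_{\sigma\in\mathbb Z_{4N}} .$$

Let $s$ be locally $K$-sparse and supported in $[0,T)$. Since $T+n\le4N$, for each $j$ and $\sigma$ the sequence $(p_j(t+\sigma)s_t)_t$ is supported within $n$ consecutive lags, and so is $K$-sparse. The RIP of $(W_0,z_0)$ shows that

$$\sum_\sigma\Big\|\sum_tW_0^tz_0\,p_j(t+\sigma)\,s_t\Big\|^2$$

lies between $1-\delta/2$ and $1+\delta/2$ times $\|p_j\|^2\|s\|^2$. The triangle inequality over $j$, together with (13), gives

$$(1-3\delta/4)\|s\|^2\le\Big\|\sum_ty_ts_t\Big\|^2\le(1+3\delta/4)\|s\|^2.\tag{14}$$

In particular, the common norm of the vectors $y_t$ is at most $2$.

**Step 2: a pulse that ends the memory.** Let $d_2$ be the least odd integer with $d_2\ge4eN/\Delta$. By (12), $|D_{d_2}(v)|\le1/e$ for $\Delta/2\le|v|\le2N$. Put

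$$t_0=N+\lfloor\Delta/2\rfloor,\qquad q=e^{-3L/N},\qquad \ell_2=\lceil6L\rceil,$$

and define

$$f(t)=q^{\,t-t_0}\,D_{d_2}(t-t_0)^{\ell_2}\qquad(t\ge0).$$

Since $f(t_0)=1$, we have $\|f\|\ge1$. Let

$$\gamma_t=\frac1{\|f\|}\Big(\sum_{u\ge t}f(u)^2\Big)^{1/2}.$$

For $t<N$ we have $\Delta/2\le t_0-t\le17N/16$, so $|f(t)|\le e^{51L/16-6L}\le e^{-2L}$. As $N$ is large, it follows that

$$1\ge\gamma_t^2\ge1-Ne^{-4L}\ge1-\delta/8\qquad\text{for }t<N.\tag{15}$$

For $t\ge T$, put $v=t-t_0\ge\Delta/2$. If $v\le2N$, then $|f(t)|\le q^ve^{-6L}$. If $v>2N$, then $|f(t)|\le q^v\le q^{v/2}e^{-3L}$. In both cases $|f(t)|\le e^{-3L}q^{v/2}$. Since $1-\sqrt q\ge1/N$,

$$\sum_{t\ge T}\gamma_t\le\sum_{t\ge T}\sum_{u\ge t}|f(u)|\le N^2e^{-3L}\le\eta/2.\tag{16}$$

**Step 3: the network.** We use the classical realization of a sequence by the backward shift [16]. In the space $\mathbb R^m\otimes\mathbb R^{4N}\otimes\ell^2(\mathbb N)$, define

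$$a_t=y_t\otimes\big(f(t+u)/\|f\|\big)_{u\ge0}.$$

The map $a_t\mapsto a_{t+1}$ is given by the tensor product of $W_0$, a cyclic shift and the backward shift. This operator is a contraction. Let $W$ be its restriction to the span of the $a_t$, written in an orthonormal basis, and let $z=a_0$.

To count the nodes, expand $W_0^tz_0$, $p$ and $f$ into exponentials. This gives $a_t=\sum_\lambda\lambda^tc_\lambda$ for fixed vectors $c_\lambda$, where

$$\lambda=q\,\lambda_0\,e^{2\pi ij/(4N)},\qquad|j|\le d_1-1+\ell_2(d_2-1)/2,$$

and $\lambda_0$ is an eigenvalue of $W_0$. The frequencies of $p$ and $f$ lie on the same grid, so their numbers add. Hence $W$ has spectral radius $q<1$, and

$$M\le m\,(2d_1+\ell_2d_2)\le Cm\Big(\frac N{\delta n}+\frac{NL}\Delta\Big)\le C_\delta\,\frac Nn\,m .$$

Since $\|a_t\|\le2\gamma_t$, property (F2) holds, and (16) gives (F3).

Finally, let $s$ be locally $K$-sparse and supported in $[0,T)$. Apply (14) to $(f(t+u)s_t)_t$ and sum over $u\ge0$. This gives

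$$(1-3\delta/4)\sum_t\gamma_t^2s_t^2\le\Big\|\sum_ta_ts_t\Big\|^2\le(1+3\delta/4)\sum_t\gamma_t^2s_t^2.\tag{17}$$

Together with (15), this proves (F1) for all locally $K$-sparse sequences. The delay line also satisfies (17), with $\gamma_t=1$ for $t<N$ and $\gamma_t=0$ afterwards. This completes the proof of the following theorem.

**Theorem 5.1.** *Let $\delta\le1/4$, $\eta\le1/2$ and $\Delta\le N/8$. There is a forgetting network with operator norm $\|W\|\le1$, spectral radius less than one, and*

$$M\ \le\ C_\delta\,\frac Nn\,m(n,K,\delta/2)$$

*nodes. For this network, the inequalities in (F1) hold for every locally $K$-sparse sequence of length $N$.*

We again note three consequences.

First, the two theorems determine the price of forgetting. Under the hypotheses of Theorem 4.1, for $K\ge2$ and $k=\min(K,n)$, Theorem 3.1 gives

$$c_\delta\,\frac kn\log\frac{en}k\ \le\ \frac{M^*}N\ \le\ C_\delta\,\frac kn\log\frac{en}k\,\log(2k).$$

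The factor $\log(2k)$ comes entirely from the known bounds for orthogonal networks. For $K=1$ we have $m=1$, so $M^*$ has exact order $\min\{N,(N/\Delta)\log(N/\eta)\}$.

Second, the network recovers recent inputs from an infinite stream. Build it with order $2K$ and $\delta=1/4$. Suppose that at most $K$ of the last $T$ inputs are nonzero, that all older inputs have magnitude at most $s_{\max}$, and that the state is read with error at most $\sigma$. By (17), the columns $a_t/\gamma_t$ with $t<T$ and $\gamma_t>0$ satisfy RIP-$(2K,1/4)$. Theorem 3.2, with tolerance $\sigma+\eta s_{\max}$, recovers the vector $(\gamma_ts_t)$. By (15), this gives the last $N$ inputs themselves with error at most

$$C(\sigma+\eta\,s_{\max}).$$

In contrast with the guarantee of [6, Sec. 3.3], this bound carries no exponential weight. The interference from the past can be made as small as desired, and the number of nodes depends on it only through $\log(N/\eta)$.

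Third, the extra nodes are put to use when events are evenly spread. For $2\le K\le n$, write $\rho=K/n$. The network has the RIP on all sequences with at most $K$ events in every $n$ consecutive steps, although these may contain about $\rho N$ events in total. It uses at most $C_\delta\,\rho N\log(e/\rho)\log(2K)$ nodes. For this restricted class of inputs, $\log(e/\rho)\log(2K)$ replaces the factor $\log^4N$ in the capacity formula of [1].

## 6. CONCLUSIONS

In the range studied here, a linear network that holds $N$ inputs with the RIP and then forgets them within $\Delta$ steps is as large, up to constants, as $N/n$ orthogonal networks that each hold $n=\lceil\Delta/\log(N/\eta)\rceil$ inputs. An STM capacity far above the number of nodes is compatible with this form of the Echo State Property. It requires non-normal connectivity and a transition much longer than $K\log(N/\eta)$.

Several questions remain. We have not treated transitions longer than $N/8$, and the lower bound is not proved when $N\eta^3>\Delta^2$. That bound concerns the RIP, and we do not know whether it holds for every network that admits a stable decoder. We have also considered only a scalar input that is sparse in the canonical basis. It would be useful to know what takes the place of the forgetting time $n$ for wavelet bases, whose elements have many different durations.
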